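\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Divergence Constants and Optimal Codebook Sizes for
Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum divergence of block distribution matchers is determined up to a
vanishing term for finite, irreducible, aperiodic Markov targets with positive
varentropy rate, including non-uniform iid targets. The optimal codebook size
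is determined up to a bounded factor, and up to a factor $1+o(1)$ if the
target is non-lattice.
\end{abstract}

\section{Introduction}
A block distribution matcher (DM) gives each of its equally likely messages a
separate string of length $n$, so that its output is uniform on a codebook.
DMs supply the shaped symbols in probabilistic amplitude shaping~\cite{BSS}.
Let $D_n$ be the smallest divergence from a target distribution that a DM can
attain. For non-uniform, independent and identically distributed (iid) targets
on finite alphabets, Kramer~\cite[Thm.~3]{Kramer} showed that $D_n$ grows as
$\frac12\log n$ and that the optimal rate tends to the entropy. The binary
case is due to Schulte and Geiger~\cite{SG}. Neither paper determines the
constant term of $D_n$. Diedolo and Kramer~\cite[Thm.~2]{DK} recently carried
the growth law over to targets that are invertible functions of iid strings.

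We sharpen both parts of Kramer's theorem, and do so for all finite,
irreducible, aperiodic Markov targets with varentropy rate $V>0$. For
non-lattice targets (see Sec.~\ref{sec:markov}), the results in nats are
\begin{align}
 D_n&=\tfrac12\ln(2\pi nV)-1+o(1), \label{eq:mainD}\\
 |\set S_n|&=\frac{e^{H_n+2-\kappa/(2V)}}{\sqrt{2\pi nV}}\,(1+o(1)).
 \label{eq:mainS}
\end{align}
Here $\set S_n$ is any optimal codebook, $H_n$ is the block entropy, and
$\kappa$ is the third cumulant rate of the self-information. For lattice
targets we find the constant that replaces $-1$ in \eqref{eq:mainD}, and we
find $|\set S_n|$ up to a bounded factor. For lattice iid targets we also give
an asymptotic rounding rule for the optimal codebook.

Two ideas are used. First, $e^{-1-D_n}$ is exactly the peak height of the
density of the self-information plus gamma noise, and the peak location gives
the optimal codebook. Second, the peak can be located by translating the
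transition counts by fixed integer vectors. The offset $-\kappa/(2V)$ that
emerges is the one found by Haldane~\cite{Haldane} and Hall~\cite{Hall} for
the mode of a nearly Gaussian sum. Reading it off from an Edgeworth expansion
of the density would require a relative error of $o(1/n)$. For discrete
summands, the accuracy of such expansions depends on Diophantine
properties~\cite{Bobkov}, and we show that the remainder in \eqref{eq:mainD}
can vanish arbitrarily slowly. The translation argument proves
\eqref{eq:mainS} without a Diophantine condition.

Sec.~\ref{sec:prelim} describes the targets and states three lemmas.
Sec.~\ref{sec:smooth} derives the exact formula
(Theorem~\ref{thm:exact}) and analyzes the peak (Theorem~\ref{thm:peak}).
Sec.~\ref{sec:DM} gives the main result (Theorem~\ref{thm:main}) and studies
its remainder. The lemmas are proved in
Appendixes~\ref{app:local}--\ref{app:rigid}.

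\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural. The target is a probability mass function (pmf) $Q_n$
on $\set A^n$, where $\set A$ is finite, and the random string $A^n$ has pmf
$Q_n$. Put
\[
 \imath(a^n)=-\ln Q_n(a^n),\qquad J_n=\imath(A^n),\qquad H_n=\E[J_n].
\]
A codebook is a non-empty set $\set S\subseteq\supp(Q_n)$. As in
\cite{Kramer,SG}, its size need not be a power of two. If $U_{\set S}$ is the
uniform pmf on $\set S$ and $\bar\imath(\set S)$ is the average of $\imath$
over $\set S$, then
\begin{equation}\label{eq:div}
 D(U_{\set S}\|Q_n)=\bar\imath(\set S)-\ln|\set S|.
\end{equation}
The minimum of \eqref{eq:div} is $D_n$, and the minimizers are called optimal.

We write $\E[X;B]$ for the expectation of $X$ times the indicator of the event
$B$. Limits are for $n\to\infty$ with the target fixed. The letter $C$ denotes
constants that do not depend on $n$.

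\subsection{Markov Targets and Transition Counts}\label{sec:markov}
A \emph{Markov target} has an arbitrary initial pmf $\nu$ and an irreducible,
aperiodic transition matrix $T$ with stationary pmf $\bar\nu$. An \emph{iid
target} has $\nu=T(a,\cdot)=Q$ for all $a$, where $\supp(Q)=\set A$. Let
$\set E=\{(a,b):T(a,b)>0\}$, and let $f(a,b)=-\ln T(a,b)$ on $\set E$.

The vector $N_n\in\Z^{\set E}$ counts the $n-1$ transitions of $A^n$. The pair
of endpoints $\sigma_n=(A_1,A_n)$ takes values
$s=(s_1,s_2)\in\supp(\nu)\times\set A$, and
\[
 \Pr[\sigma_n=s]\to\rho_s=\nu(s_1)\bar\nu(s_2)>0 .
\]
We take $n$ so large that every $s$ has positive probability.

Call $v\in\R^{\set E}$ balanced if $\sum_b v(a,b)=\sum_b v(b,a)$ for all $a$.
Let $W$ be the space of balanced vectors whose entries sum to zero, and let
$r=\dim W$. The lattice $\Lambda=W\cap\Z^{\set E}$ spans $W$, because $W$ is
defined by integer equations. The orthogonal complement $W^\perp$ consists of
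the functions $c+h(a)-h(b)$ on $\set E$.

Let $Y_n$ be the orthogonal projection of $N_n-\E[N_n]$ onto $W$. Strings with
the same length and endpoints have counts that differ by a vector in
$\Lambda$. Given $\sigma_n=s$, the vector $Y_n$ therefore lies in one coset
$\Lambda_{n,s}$ of $\Lambda$. Define
\[
 w_{n,s}(y)=\Pr[\sigma_n=s,\;Y_n=y],\qquad
 \ell(y)=\sum_{(a,b)\in\set E}f(a,b)\,y(a,b).
\]
Write $f(a,b)=f_W(a,b)+c+h(a)-h(b)$ with $f_W\in W$, and put
$B_s=-\ln\nu(s_1)+h(s_1)-h(s_2)$. Summing along the string gives
\begin{equation}\label{eq:decomp}
 J_n=H_n+\ell(Y_n)+b_{n,\sigma_n},\qquad b_{n,s}=B_s-\E[B_{\sigma_n}].
\end{equation}
The $b_{n,s}$ are bounded, and $\sum_s\rho_sb_{n,s}\to0$.

The varentropy rate and the third cumulant rate are
\begin{equation}\label{eq:rates}
 V=\lim_{n\to\infty}\frac1n\E[(J_n-H_n)^2],\qquad
 \kappa=\lim_{n\to\infty}\frac1n\E[(J_n-H_n)^3].
\end{equation}
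If $V>0$, then \eqref{eq:decomp} shows that $\ell(\Lambda)$ is a non-zero
subgroup of $\R$. There are two possibilities:
\begin{enumerate}
\item \emph{lattice}: $\ell(\Lambda)=d\Z$ for a span $d>0$;
\item \emph{non-lattice}: $\ell(\Lambda)$ is dense, and we set $d=0$.
\end{enumerate}
For an iid target, $H_n=nH(Q)$, and $V$ and $\kappa$ are the second and third
central moments of $-\ln Q(A_1)$. The group $\ell(\Lambda)$ is then generated
by the numbers $\ln(Q(a)/Q(b))$, each of which arises from the difference of
two self-loops. Thus $d$ is the usual span of $-\ln Q(A_1)$.

\subsection{Three Lemmas}
The first lemma is a local expansion of a classical type, see
\cite{Kolmogorov,SSZ}. We prove the form that we need by Nagaev's spectral
method~\cite{Nagaev}. Let $\varphi$ be the standard Gaussian density on
$\R^r$.

\begin{lemma}\label{lem:local}
For a Markov target, the limits \eqref{eq:rates} exist and
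$\Var J_n=nV+O(1)$. We have $V>0$ if and only if $\ell$ is non-zero on $W$. In
this case there are linear coordinates $W\cong\R^r$ in which
$\ell(y)=\sqrt V\,y_1$ and
\begin{equation}\label{eq:local}
 w_{n,s}(y)=\frac{\rho_s\det\Lambda}{n^{r/2}}
 \left[\varphi(z)\left(1+\frac{P_s(z)}{\sqrt n}+\frac{R_s(z)}{n}\right)
 +O\!\left(\frac{n^{-5/4}}{(1+|z|)^{r+1}}\right)\right]
\end{equation}
uniformly in $y\in\Lambda_{n,s}$, where $z=y/\sqrt n$. The $R_s$ are
polynomials, and
\begin{equation}\label{eq:Ps}
 P_s(z)=\ip{m_s}{z}+\frac16\sum_{i,j,k}K_{ijk}\,(z_iz_jz_k-3z_i\delta_{jk}).
\end{equation}
The vectors $m_s$ satisfy $\sum_s\rho_sm_s=0$. The array $K$ is symmetric, and
$K_{111}=\kappa/V^{3/2}$.
\end{lemma}

From here on, when $V>0$, inner products, norms, and the cell volume
$\det\Lambda$ refer to these coordinates. The next two lemmas assume $V>0$.

For a continuous function $\psi$ with
$\|\psi\|_*=\sum_{k\in\Z}\max_{[k,k+1]}|\psi|<\infty$, define
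\[
 \psi_d(u)=d\sum_{k\in\Z}\psi(u+kd)\quad\text{if }d>0,\qquad
 \psi_0(u)=\int_\R\psi(t)\,dt .
\]

\begin{lemma}\label{lem:slab}
For $F:\R^r\to\R$, $y_0\in\R^r$, and $\tau\in\R$, let
\[
 \Sigma_n=\sqrt{2\pi nV}\,\frac{\det\Lambda}{n^{r/2}}
 \sum_{y\in y_0+\Lambda}F(y/\sqrt n)\,\psi(\tau-\ell(y)).
\]
The following statements hold uniformly in $y_0$ and $\tau$.
\begin{enumerate}
\item[(a)] $|\Sigma_n|\le C\,\|\psi\|_*\,\sup_z(1+|z|)^r|F(z)|$.
\item[(b)] If $F=P\varphi$ for a polynomial $P$, then
\[
 \Sigma_n=\psi_d(\tau-\ell(y_0))\,e^{-x^2/2}\,\E[P(x,Z)]+o(1),
\]
where $x=\tau/\sqrt{nV}$ and $Z$ is standard Gaussian on $\R^{r-1}$ (absent if
$r=1$).
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rigid}
Suppose the vectors $\mu_n\in\R^r$ satisfy
$\liminf_n\ip{v}{\mu_n}\ge-v_1^2/2$ for every fixed $v\in\Lambda$. Then
$\limsup_n|\ell(\mu_n)|\le d/2$.
\end{lemma}

\section{Smoothed Self-Information}\label{sec:smooth}
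Let $g(u)=ue^{-u}$ for $u\ge0$ and $g(u)=0$ for $u<0$. This is a gamma density
with mean $2$ and variance $2$. Adding independent noise with density $g$ to
$J_n$ gives the density
\begin{equation}\label{eq:pn}
 p_n(t)=\E[g(t-J_n)].
\end{equation}
It is continuous and vanishes at $\pm\infty$, so it has a maximum.

\subsection{An Exact Formula}
Optimal codebooks are known to be threshold sets, see \cite[Lemma~5]{SG},
\cite[Prop.~3]{SAWK}, and \cite[Thm.~1]{DK}. The next result identifies the
threshold and the divergence.

\begin{theorem}\label{thm:exact}
For every $n$ and every pmf $Q_n$ on $\set A^n$,
\begin{equation}\label{eq:exact}
 D_n=-1-\ln\max_t p_n(t).
\end{equation}
A codebook $\set S$ is optimal if and only if
$\set S=\{a^n:\imath(a^n)<t\}$ for a maximizer $t$ of $p_n$. In this case
\begin{equation}\label{eq:size}
 |\set S|=e^{t}p_n(t).
\end{equation}
\end{theorem}
\begin{proof}
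Since $Q_n=e^{-\imath}$ on its support, every codebook satisfies
\begin{equation}\label{eq:envelope}
 p_n(t)=e^{-t}\sum_{a^n\in\supp(Q_n)}\max\{t-\imath(a^n),0\}
 \ \ge\ e^{-t}|\set S|\,(t-\bar\imath(\set S))=:p_{\set S}(t).
\end{equation}
Equality holds if and only if
$\{\imath<t\}\subseteq\set S\subseteq\{\imath\le t\}$. The function
$p_{\set S}$ has the unique maximizer $\bar\imath(\set S)+1$, and its maximum
is $\exp(-1-D(U_{\set S}\|Q_n))$ by \eqref{eq:div}. Maximizing over $t$ and
$\set S$ gives \eqref{eq:exact}.

Let $t$ maximize $p_n$. The sets $\{\imath<t\}$ and $\{\imath\le t\}$ are
non-empty and give equality in \eqref{eq:envelope}. Hence both are optimal and
both have $\bar\imath=t-1$. This proves \eqref{eq:size}. It also shows that
the two sets coincide, since adding strings with $\imath=t$ would raise the
average.

Conversely, let $\set S$ be optimal and put $t=\bar\imath(\set S)+1$. Then
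$p_{\set S}(t)=\max p_n$. So $t$ maximizes $p_n$, equality holds in
\eqref{eq:envelope}, and $\set S=\{\imath<t\}$.
\end{proof}

\begin{corollary}\label{cor:upper}
For every $n$ and $Q_n$, we have
$D_n\le\frac12\ln\big(12(\Var J_n+2)\big)-1$.
\end{corollary}
\begin{proof}
A density bounded by $M$ puts mass at least $1-2Mu$ at distance more than $u$
from its mean. This gives the standard lower bound
$\int_0^{1/(2M)}2u(1-2Mu)\,du=1/(12M^2)$ on its variance. Apply the bound to
$p_n$, whose variance is $\Var J_n+2$.
\end{proof}

\subsection{A Periodic Factor}\label{sec:periodic}
Consider a Markov target with $V>0$. Let $c_{n,s}$ be the self-information of
any string in $\supp(Q_n)$ with endpoints $s$, and define
\begin{equation}\label{eq:Gamma}
 G_n(t)=\sum_s\rho_s\,g_d(t-c_{n,s}),\qquad \Gamma=\max_t G_n(t).
\end{equation}
If $d=0$, then $G_n\equiv\Gamma=1$. If $d>0$, then $c_{n,s}$ is determined
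modulo $d$. The function $G_n$ has period $d$ and mean $1$ over a period, so
$\Gamma\ge1$.

The number $\Gamma$ does not depend on $n$. To see this, note that
$c_{n+1,s}-c_{n,s}$ is the value of $\ell$ at a balanced integer vector whose
entries sum to $1$. Any two such vectors differ by an element of $\Lambda$.
Thus $c_{n+1,s}-c_{n,s}$ is the same modulo $d$ for all $s$, and $G_{n+1}$ is
a translate of $G_n$.

Put $\chi(u)=ug(u)$. Let $\beta=d/(e^d-1)$ if $d>0$, and $\beta=1$ if $d=0$.

\begin{example}\label{ex:iid}
For a lattice iid target, all values of $J_n$ lie in $c_n+d\Z$, where
$c_n=-n\ln Q(a)$ for any fixed letter $a$. Hence $G_n(t)=g_d(t-c_n)$. For
$0\le u\le d$, summing geometric series gives
\[
 g_d(u)=(\beta+d)\,e^{-u}(u+\beta),\qquad
 \chi_d(u)=(\beta+d)\,e^{-u}\big[(u+\beta)^2+\beta(\beta+d)\big].
\]
As $\beta<1<\beta+d$, the only maximizer of $g_d$ modulo $d$ is
$1-\beta\in(0,d)$. Therefore
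\begin{equation}\label{eq:iidconst}
 \Gamma=(\beta+d)\,e^{\beta-1},\qquad
 \frac{\chi_d(1-\beta)}{g_d(1-\beta)}=1+\beta(\beta+d).
\end{equation}
Here $\Gamma>1$, because $g_d$ has mean $1$ and is not constant. Both formulas
in \eqref{eq:iidconst} also hold for $d=0$, where $g_0=1$ and $\chi_0=2$.
\end{example}

\subsection{Height and Location of the Peak}

\begin{theorem}\label{thm:peak}
Consider a Markov target with $V>0$, and let $t_n$ be any maximizer of $p_n$.
Then
\begin{equation}\label{eq:height}
 \sqrt{2\pi nV}\,p_n(t_n)\to\Gamma,\qquad G_n(t_n)\to\Gamma,
\end{equation}
and $t_n=H_n+O(1)$. If the target is non-lattice or iid, then
\begin{equation}\label{eq:location}
 \limsup_{n\to\infty}
 \left|t_n-H_n-1-\beta(\beta+d)+\frac{\kappa}{2V}\right|\le\frac d2 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the height.}
Use \eqref{eq:decomp} and \eqref{eq:local} to expand
$\E[\psi(t-J_n);\sigma_n=s]$, and put $\tau=t-H_n-b_{n,s}$. Apply
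Lemma~\ref{lem:slab}(b) to the leading term and Lemma~\ref{lem:slab}(a) to the
others. For $\psi\in\{g,\chi\}$ we obtain, uniformly in $t$,
\begin{equation}\label{eq:llt}
 \sqrt{2\pi nV}\,\E[\psi(t-J_n);\sigma_n=s]
 =\rho_s\,\psi_d(t-c_{n,s})\,e^{-(t-H_n)^2/(2nV)}+o(1).
\end{equation}
In particular,
$\sqrt{2\pi nV}\,p_n(t)=G_n(t)\,e^{-(t-H_n)^2/(2nV)}+o(1)$. The function $G_n$
attains its maximum $\Gamma$ within distance $d$ of $H_n$. This proves
\eqref{eq:height} and shows that $t_n-H_n=o(\sqrt n)$.

Define a tilted expectation and weights by
\[
 \tilde\E[X]=\frac{\E[X\,g(t_n-J_n)]}{p_n(t_n)},\qquad
 \tilde\rho_{n,s}=\frac{\rho_s\,g_d(t_n-c_{n,s})}{G_n(t_n)} .
\]
By \eqref{eq:llt}, the tilted probability of $\sigma_n=s$ is
$\tilde\rho_{n,s}+o(1)$, and
\begin{equation}\label{eq:noise}
 \tilde\E[t_n-J_n]
 =\frac{\sum_s\rho_s\,\chi_d(t_n-c_{n,s})}{G_n(t_n)}+o(1)=O(1).
\end{equation}

\emph{Step 2: translating the counts.}
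Fix $v\in\Lambda$. Each coset $\Lambda_{n,s}$ is invariant under
$y\mapsto y+v$, so we have the exact identity
\begin{equation}\label{eq:shift}
 p_n(t_n+\ell(v))=\sum_s\sum_{y\in\Lambda_{n,s}}
 w_{n,s}(y+v)\;g\big(t_n-H_n-b_{n,s}-\ell(y)\big).
\end{equation}
The factor $g$ is the same as in the sum for $p_n(t_n)$. Only the weights
$w_{n,s}$ have changed, and Lemma~\ref{lem:local} describes them accurately.

Let $\Phi=\varphi\cdot(1+P_s/\sqrt n+R_s/n)$, and let $\partial_v$ be the
derivative along $v$. We have
\begin{align*}
 \partial_v\Phi&=-\ip{v}{z}\,\Phi+n^{-1/2}\varphi\,\partial_vP_s+O(n^{-1}),\\
 \partial_v^2\Phi&=\big(\ip{v}{z}^2-|v|^2\big)\varphi+O(n^{-1/2}),
\end{align*}
where the remainders also decay faster than any power of $|z|$. Expand
$\Phi(z+v/\sqrt n)$ to second order, and use \eqref{eq:local} at $y$ and at
$y+v$. This gives
\begin{equation}\label{eq:difference}
 w_{n,s}(y+v)-\left(1-\frac{\ip{v}{y}}{n}\right)w_{n,s}(y)
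 =\frac{\rho_s\det\Lambda}{n^{r/2+1}}
 \left[\varphi(z)P_{s,v}(z)
 +O\!\left(\frac{n^{-1/4}}{(1+|z|)^{r}}\right)\right],
\end{equation}
where, by \eqref{eq:Ps},
\[
 P_{s,v}(z)=\frac12\big(\ip{v}{z}^2-|v|^2\big)+\ip{m_s}{v}
 +\frac12\sum_{i,j,k}K_{ijk}\,v_i\,(z_jz_k-\delta_{jk}).
\]
For $z=(0,Z)$, the mean of $z_jz_k-\delta_{jk}$ is $-1$ if $j=k=1$ and is zero
otherwise. With the vector $\gamma=(K_{i11})_{i=1}^r$, we thus have
\begin{equation}\label{eq:mean}
 \E[P_{s,v}(0,Z)]=-\frac{v_1^2}{2}+\ip{v}{m_s-\gamma/2}.
\end{equation}

Multiply \eqref{eq:difference} by
$n\,g(t_n-H_n-b_{n,s}-\ell(y))/p_n(t_n)$ and sum over $y$ and $s$. Evaluate
the left side with \eqref{eq:shift}. On the right side use
Lemma~\ref{lem:slab}, in which $x\to0$ by Step~1, together with
\eqref{eq:height} and \eqref{eq:mean}. The result is
\[
 n\left(\frac{p_n(t_n+\ell(v))}{p_n(t_n)}-1\right)+\ip{v}{\tilde\E[Y_n]}
 =-\frac{v_1^2}{2}+\sum_s\tilde\rho_{n,s}\ip{v}{m_s-\gamma/2}+o(1).
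\]
The first term on the left is at most zero because $t_n$ maximizes $p_n$.
Hence the vectors
\[
 \mu_n=\tilde\E[Y_n]-\sum_s\tilde\rho_{n,s}\,m_s+\gamma/2,
\]
which do not depend on $v$, satisfy the hypothesis of Lemma~\ref{lem:rigid}.
We conclude that $\limsup_n|\ell(\mu_n)|\le d/2$.

\emph{Step 3: the location.}
Take tilted expectations in \eqref{eq:decomp}. Since
$\ell(\gamma)=\sqrt V K_{111}=\kappa/V$, we get
\begin{equation}\label{eq:assemble}
 t_n-H_n=\tilde\E[t_n-J_n]+\ell(\mu_n)-\frac{\kappa}{2V}
 +\sum_s\tilde\rho_{n,s}\big(\ell(m_s)+b_{n,s}\big)+o(1).
\end{equation}
All terms on the right are bounded, so $t_n=H_n+O(1)$.

Now let the target be non-lattice or iid. Then $g_d(t_n-c_{n,s})$ does not
depend on $s$. Thus $\tilde\rho_{n,s}=\rho_s$, and the sum in
\eqref{eq:assemble} tends to zero. In the lattice iid case,
$G_n(t_n)\to\Gamma$ and Example~\ref{ex:iid} imply
\begin{equation}\label{eq:phase}
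 (t_n-c_n)\bmod d\;\to\;1-\beta .
\end{equation}
In both cases, \eqref{eq:noise} and \eqref{eq:iidconst} give
$\tilde\E[t_n-J_n]\to1+\beta(\beta+d)$. This proves \eqref{eq:location}.
\end{proof}

\section{Divergence and Size of Optimal Codebooks}\label{sec:DM}
\subsection{Zero Varentropy Rate}
If a Markov target has $V=0$, then $\Var J_n$ is bounded by
Lemma~\ref{lem:local}. Corollary~\ref{cor:upper} gives $D_n=O(1)$. The
condition $V>0$ is therefore necessary for logarithmic growth.

\subsection{Positive Varentropy Rate}

\begin{theorem}\label{thm:main}
Consider an irreducible, aperiodic Markov target on a finite alphabet, with
any initial pmf and with $V>0$. Let $\Gamma$ be given by \eqref{eq:Gamma}, and
let $\set S_n$ be any optimal codebooks. Then
\begin{align}
 D_n&=\tfrac12\ln(2\pi nV)-1-\ln\Gamma+o(1),\label{eq:genD}\\
 \ln|\set S_n|&=H_n-\tfrac12\ln n+O(1).\label{eq:genS}
\end{align}
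\begin{enumerate}
\item[(a)] If the target is non-lattice, then $\Gamma=1$ and
\[
 \ln|\set S_n|=H_n-\tfrac12\ln(2\pi nV)+2-\frac{\kappa}{2V}+o(1).
\]
\item[(b)] If the target is iid and lattice with span $d$, and
$\beta=d/(e^d-1)$, then
\[
 D_n=\tfrac12\ln(2\pi nV)-\beta-\ln(\beta+d)+o(1).
\]
Moreover, $\set S_n=\{a^n:\imath(a^n)\le I_n\}$ for a point $I_n$ of the grid
$c_n+d\Z$ of Example~\ref{ex:iid}, where
\[
 \left|I_n-nH(Q)-\beta(1+\beta+d)+\frac{\kappa}{2V}\right|\le\frac d2+o(1),
 \qquad
 |\set S_n|=\frac{(\beta+d)\,e^{I_n}}{\sqrt{2\pi nV}}\,(1+o(1)).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:exact} gives $\set S_n=\{\imath<t_n\}$ for a maximizer $t_n$
of $p_n$. Inserting \eqref{eq:height} into \eqref{eq:exact} gives
\eqref{eq:genD}, and inserting it into \eqref{eq:size} gives
\begin{equation}\label{eq:sizet}
 |\set S_n|=\frac{\Gamma\,e^{t_n}}{\sqrt{2\pi nV}}\,(1+o(1)).
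\end{equation}
Now \eqref{eq:genS} follows from $t_n=H_n+O(1)$. Part (a) follows from
\eqref{eq:location} with $d=0$ and $\beta=1$.

For part (b), let $I_n$ be the largest grid point below $t_n$. By
\eqref{eq:phase}, $t_n=I_n+1-\beta+o(1)$. Substitute this and the value of
$\Gamma$ from \eqref{eq:iidconst} into \eqref{eq:location},
\eqref{eq:genD}, and \eqref{eq:sizet}.
\end{proof}

Part (b) says that $I_n$ is found by rounding an explicit number to the
nearest grid point, unless that number is within $o(1)$ of a midpoint. The
expression for $|\set S_n|$ in terms of $I_n$ has the Bahadur--Ranga Rao
form~\cite{BRR} used in~\cite{Kramer}. What is new about the size is the
location of the optimal threshold.

\begin{example}
Let $Q=[1-p,p]$ on $\{0,1\}$ with $0<p<1/2$. Then $d=\ln\frac{1-p}{p}$,
$V=p(1-p)d^2$, $\kappa/V=(1-2p)d$, and $\beta=pd/(1-2p)$. Part (b) gives
\[
 D_n-\tfrac12\ln n\;\to\;
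 \frac12\ln\frac{2\pi p(1-2p)^2}{1-p}-\frac{pd}{1-2p}.
\]
This limit exceeds the lower bound in \cite[Eq.~(34)]{SG} by exactly $d$ nats.
An optimal codebook consists of the strings with at most $k_n$ ones, where
$k_n$ is within $\frac12+o(1)$ of
\[
 np-\frac{1-2p}{2}+\frac{p}{1-2p}+\frac{p(1-p)d}{(1-2p)^2}.
\]
For $p=0.1$ and $n=100$, this number is about $10.03$, and the asymptotic
formula for $D_n$ gives $1.625$. The actual divergences for at most $9$, $10$,
and $11$ ones are about $1.704$, $1.648$, and $1.696$.
\end{example}

\begin{example}
Consider the stationary binary chain with $T(0,1)=1/2$ and $T(1,0)=1/3$. The
group $\ell(\Lambda)$ is generated by $\ln(4/3)$ and $\ln(3/2)$. Hence $V>0$,
the target is non-lattice, and \eqref{eq:mainD} and \eqref{eq:mainS} hold. All
$2^n$ strings have positive probability, but for large $n$ these probabilities
do not lie in one geometric progression. The target is thus not a relabeled
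iid string of length $n$, and \cite[Thm.~2]{DK} does not cover it.
\end{example}

\subsection{Speed of Convergence}
No rate of convergence in \eqref{eq:mainD} holds for all non-lattice targets.

\begin{theorem}\label{thm:slow}
Let $|\set A|\ge3$, and let $\epsilon_n>0$ tend to zero. There is a
non-lattice iid target on $\set A$ for which
$\Delta_n=\frac12\ln(2\pi nV)-1-D_n$ satisfies
$\limsup_n\Delta_n/\epsilon_n=\infty$.
\end{theorem}
\begin{proof}
Let $\set A=\{1,\dots,L\}$. The coordinates $\ln(Q(a)/Q(L))$, $a<L$, identify
the non-uniform positive pmfs with $\R^{L-1}\setminus\{0\}$. The lattice pmfs
are the real multiples of integer vectors. They form a dense set that is a
countable union of lines, and each line is nowhere dense because $L\ge3$.

As a minimum of finitely many continuous functions, $D_n$ is continuous in
$Q$. The sets $\set O_k=\bigcup_{n\ge k}\{Q:\Delta_n>k\epsilon_n\}$ are
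therefore open. They are also dense, since every lattice pmf has
$\Delta_n\to\ln\Gamma>0$ by \eqref{eq:genD} and Example~\ref{ex:iid}. By
Baire's theorem, some point of $\bigcap_k\set O_k$ lies on none of the lines.
\end{proof}

\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
\emph{Generating function.}
We start with the standard bilinear product on $\mathbb C^{\set E}$. For
$\theta\in W+\ii W$, let $T_\theta(a,b)=T(a,b)e^{\theta(a,b)}$ on $\set E$ and
zero elsewhere. The eigenvalue $1$ of $T$ is simple, and all other eigenvalues
have smaller modulus. By analytic perturbation of this eigenvalue and its
spectral projection, there are $\varepsilon>0$ and $q<1$ such that, uniformly
for $|\theta|\le\varepsilon$,
\[
 \E[e^{\ip{\theta}{N_n}};\sigma_n=s]=\nu(s_1)\,T_\theta^{\,n-1}(s_1,s_2)
 =\rho_s\,\lambda(\theta)^n\big(e^{\alpha_s(\theta)}+O(q^n)\big).
\]
Here $\lambda$ and $\alpha_s$ are analytic, $\lambda(0)=1$, and
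$\alpha_s(0)=0$. The remainder is analytic too, so Cauchy's estimates allow us
to differentiate it at $0$.

Sum over $s$ and differentiate the logarithm. This shows that the projection
of $\E[N_n]$ onto $W$ is $n\nabla\lambda(0)+\bar m+O(q^n)$, where
$\bar m=\sum_s\rho_s\nabla\alpha_s(0)$. Hence
\begin{equation}\label{eq:mgf}
 \E[e^{\ip{\theta}{Y_n}};\sigma_n=s]
 =\rho_s\,e^{n\Psi(\theta)}\big(e^{M_s(\theta)}+O(q^n)\big)
\end{equation}
with $\Psi(\theta)=\ln\lambda(\theta)-\ip{\theta}{\nabla\lambda(0)}$ and
$M_s(\theta)=\alpha_s(\theta)-\ip{\theta}{\bar m}$. The vectors
$m_s=\nabla M_s(0)$ satisfy $\sum_s\rho_sm_s=0$.

By \eqref{eq:decomp} and \eqref{eq:mgf},
$\ln\E[e^{\zeta(J_n-H_n)}]=n\Psi(\zeta f_W)+O(1)$ for small complex $\zeta$.
Differentiating shows that the limits \eqref{eq:rates} are the second and
third derivatives of $\Psi$ at $0$ along $f_W$. It also gives
$\Var J_n=nV+O(1)$.

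\emph{Coordinates.}
The Hessian of $\Psi$ at $0$ is the limiting covariance of $Y_n/\sqrt n$. We
claim that it is positive definite on $W$. Let $\theta\in W$. The range of
$\mathrm{Id}-T$ consists of the functions with mean zero under $\bar\nu$. We
can therefore choose $c$ and $h$ so that
$\tilde\theta(a,b)=\theta(a,b)-c-h(a)+h(b)$ satisfies
$\sum_bT(a,b)\tilde\theta(a,b)=0$ for all $a$.

Up to a deterministic term and a bounded term, $\ip{\theta}{Y_n}$ equals the
martingale $\sum_{k<n}\tilde\theta(A_k,A_{k+1})$. Thus
\[
 \frac1n\Var\ip{\theta}{Y_n}\to
 \sum_{(a,b)\in\set E}\bar\nu(a)\,T(a,b)\,\tilde\theta(a,b)^2 .
\]
If the limit is zero, then $\theta\in W\cap W^\perp=\{0\}$. This proves the
claim, and it shows that $V>0$ if and only if $f_W\ne0$.

Suppose $V>0$. Choose coordinates on $W$ in which the limiting covariance is
the identity. Write $\theta$ in the dual coordinates, so that
$\ip{\theta}{y}$ keeps its value. The functional $\ell$ now has norm
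$\sqrt V$, and a rotation makes $\ell(y)=\sqrt V\,y_1$. Put
$K_{ijk}=\partial_i\partial_j\partial_k\Psi(0)$. Then
$\kappa=V^{3/2}K_{111}$.

\emph{Fourier inversion.}
Let $\Lambda^*=\{\eta:\ip{\eta}{v}\in2\pi\Z\text{ for all }v\in\Lambda\}$, and
let $\set C$ be a closed fundamental parallelepiped of $\Lambda^*$ centered at
$0$. For $y\in\Lambda_{n,s}$,
\begin{equation}\label{eq:inversion}
 w_{n,s}(y)=\frac{\det\Lambda}{(2\pi)^r}\int_{\set C}
 e^{-\ii\ip{\theta}{y}}\,\E[e^{\ii\ip{\theta}{Y_n}};\sigma_n=s]\,d\theta .
\end{equation}
The entries of $T_{\ii\theta}$ have the same moduli as those of the
irreducible matrix $T$. By Wielandt's theorem~\cite[Thm.~8.4.5]{HJ}, the
spectral radius of $T_{\ii\theta}$ is less than $1$ unless
$T_{\ii\theta}(a,b)=e^{\ii(c+h(a)-h(b))}T(a,b)$ for some real $c$ and $h$. In
that case $e^{\ii\ip{\theta}{v}}=1$ for all $v\in\Lambda$, so
$\theta\in\Lambda^*$. By compactness, the part of \eqref{eq:inversion} with
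$|\theta|\ge\varepsilon$ is exponentially small in $n$, for each fixed
$\varepsilon>0$.

In the remaining part use \eqref{eq:mgf}. For small $\varepsilon$ we have
$\operatorname{Re}\Psi(\ii\theta)\le0$, so the remainder contributes $O(q^n)$.
Put $\theta=\xi/\sqrt n$ and write
$n\Psi(\ii\theta)+M_s(\ii\theta)=-|\xi|^2/2+X$. Taylor's theorem gives
\[
 X=\frac{X_1}{\sqrt n}+\frac{X_2}{n}
 +O\!\left(\frac{|\xi|^3+|\xi|^5}{n^{3/2}}\right),\qquad
 X_1=\ii\ip{m_s}{\xi}+\frac{\ii^3}{6}\sum_{i,j,k}K_{ijk}\,\xi_i\xi_j\xi_k,
\]
where $X_2$ is a real polynomial in $\ii\xi$. Also
$|X|\le C\varepsilon(1+|\xi|^2)$. Since
$|e^X-1-X-X^2/2|\le|X|^3e^{|X|}$, a small enough $\varepsilon$ yields
\[
 e^{-|\xi|^2/2+X}=e^{-|\xi|^2/2}
 \left(1+\frac{X_1}{\sqrt n}+\frac{X_2+X_1^2/2}{n}\right)
 +O\big(n^{-3/2}e^{-|\xi|^2/4}\big).
\]
Extending the integral of the main term to $\R^r$ causes an exponentially
small error. Under inversion, each factor $\ii\xi_j$ becomes $-\partial_j$
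acting on $\varphi$. This gives \eqref{eq:local} and \eqref{eq:Ps}, but with
the uniform remainder $O(n^{-3/2})$ inside the brackets.

\emph{Tails.}
The uniform remainder implies the stated one for $|z|\le\ln n$. Let
$|z|>\ln n$. For small real $\theta$, \eqref{eq:mgf} gives
$w_{n,s}(y)\le Ce^{n|\theta|^2-\ip{\theta}{y}}$. Since $w_{n,s}(y)=0$ unless
$|y|\le Cn$, we may take $\theta=cy/n$ with a small constant $c>0$. Then
$w_{n,s}(y)\le Ce^{-c|z|^2/2}$. In this range, $n^{r/2}w_{n,s}(y)$ and the
Gaussian terms in \eqref{eq:local} are thus each
$O(n^{-5/4}(1+|z|)^{-r-1})$.

\section{Proof of Lemma~\ref{lem:slab}}\label{app:slab}
(a) The slab $\{y:k\le\tau-\ell(y)\le k+1\}$ is a union of boxes
$\set I\times(j+[0,1)^{r-1})$, $j\in\Z^{r-1}$, where $\set I$ is an interval
of length $V^{-1/2}$. Each box contains at most $C$ points of $y_0+\Lambda$.
The sum of $(1+|y|/\sqrt n)^{-r}$ over the points in the slab is therefore at
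most
\[
 C\sum_{j\in\Z^{r-1}}(1+|j|/\sqrt n)^{-r}\le C\,n^{(r-1)/2}.
\]
Multiply by $\max_{[k,k+1]}|\psi|$ and sum over $k$.

(b) We first reduce to band-limited test functions, as is customary for local
limit theorems~\cite[Ch.~10]{Breiman}. Write
$\hat F(\theta)=\int F(z)e^{-\ii\ip{\theta}{z}}dz$, and likewise $\hat\psi$.
Both $\Sigma_n$ and the claimed main term are linear in $\psi$ and bounded by
$C\|\psi\|_*$. It thus suffices to treat a class of $\psi$ that is dense in
this norm. Smooth functions with compact support are dense. Each of them is a
limit in Schwartz space, and hence in $\|\cdot\|_*$, of functions whose
transforms are smooth with compact support. So assume that $\hat\psi$ is
smooth and vanishes outside $[-\Omega,\Omega]$.

Insert $\psi(u)=\frac1{2\pi}\int\hat\psi(\omega)e^{\ii\omega u}d\omega$ and
apply Poisson summation on $\Lambda$. With $\mathbf e_1=(1,0,\dots,0)$ we get
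\[
 \Sigma_n=\sqrt{\frac{nV}{2\pi}}\sum_{\eta\in\Lambda^*}e^{-\ii\ip{\eta}{y_0}}
 \int\hat\psi(\omega)\,e^{\ii\omega\tau}\,
 \hat F\big(\sqrt n\,(\omega\sqrt V\mathbf e_1-\eta)\big)\,d\omega .
\]
Consider the compact segment
$\{\omega\sqrt V\mathbf e_1:|\omega|\le\Omega\}$. Since $\Lambda^*$ is
discrete, there is a $c>0$ such that every $\eta\in\Lambda^*$ outside the
segment is at distance at least $c(1+|\eta|)$ from it. As $\hat F$ decays
faster than any power, these $\eta$ together contribute $o(1)$, uniformly in
$y_0$ and $\tau$.

A point $\omega\sqrt V\mathbf e_1$ belongs to $\Lambda^*$ if and only if
$\omega\,\ell(\Lambda)\subseteq2\pi\Z$. The solutions are $\omega_k=2\pi k/d$,
$k\in\Z$, if $d>0$, and only $\omega_0=0$ if $d=0$. Finitely many of them lie
in $[-\Omega,\Omega]$. For each of these, the substitution
$\omega=\omega_k+u/\sqrt{nV}$ turns its term into
\[
 \frac{e^{\ii\omega_k(\tau-\ell(y_0))}}{\sqrt{2\pi}}
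 \int\hat\psi\big(\omega_k+u/\sqrt{nV}\big)\,e^{\ii ux}\,
 \hat F(u\mathbf e_1)\,du .
\]
By dominated convergence, replacing the first factor of the integrand by
$\hat\psi(\omega_k)$ causes an error $o(1)$, uniformly in $x$. Fourier
inversion gives
\[
 \frac1{\sqrt{2\pi}}\int e^{\ii ux}\hat F(u\mathbf e_1)\,du
 =\sqrt{2\pi}\int_{\R^{r-1}}F(x,\xi)\,d\xi=e^{-x^2/2}\,\E[P(x,Z)].
\]
Finally, $\sum_k\hat\psi(\omega_k)e^{\ii\omega_ku}=\psi_d(u)$. This is Poisson
summation if $d>0$, and it is the definition of $\psi_0$ if $d=0$.

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Applying the hypothesis to $v$ and $-v$ gives
$\limsup_n|\ip{v}{\mu_n}|\le v_1^2/2$. Letting $v$ run through a basis of
$\Lambda$ shows that $\mu_n$ is bounded. Let $\mu$ be any limit point. Then
\begin{equation}\label{eq:quadratic}
 |\ip{v}{\mu}|\le v_1^2/2\qquad\text{for all }v\in\Lambda .
\end{equation}
Every point $y$ of the hyperplane $\{y_1=0\}$ is within a fixed distance $C$
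of some $v\in\Lambda$, and this $v$ has $|v_1|\le C$. Hence
$|\ip{y}{\mu}|\le C^2/2+C|\mu|$ on the whole hyperplane. A linear function
that is bounded on a subspace vanishes there, so $\mu$ is a multiple of
$\mathbf e_1$.

Now \eqref{eq:quadratic} gives $|\ell(\mu)|\le|\ell(v)|/2$ for all
$v\in\Lambda$ with $\ell(v)\ne0$. The infimum of these $|\ell(v)|$ is $d$, in
both the lattice and the non-lattice case. Thus $|\ell(\mu)|\le d/2$.

\end{document}
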